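# Randomization Accelerates Proximal Algorithms for Nonsmooth Difference-of-Convex Programming with a Convex Objective

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the minimization of $g-h$ on $\mathbb R^d$, where $g$ and $h$ are convex, Lipschitz and possibly both nonsmooth, and $g-h$ is convex. The cost of a method is the number of convex subproblems it solves, each involving at most two copies of $g$ or $h$. This model contains the double-proximal algorithm and its inertial variants. First, we show that in high dimension every deterministic method needs $\Omega(\varepsilon^{-2})$ subproblems to reach accuracy $\varepsilon$. Then we give a randomized method that reaches expected accuracy $\varepsilon$ with $O(\varepsilon^{-1}\log(d/\varepsilon))$ subproblems, and we prove that $\Omega(\varepsilon^{-1})$ are necessary in high dimension. Implemented with ordinary proximal steps and inertia, the method uses $O(\varepsilon^{-3/2}\log^3(d/\varepsilon))$ proximal evaluations in expectation. The main tool rounds a prescribed subgradient to the gradient at a nearby random point in logarithmically many steps. Finally, the upper bounds extend to stationarity for weakly convex objectives.

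**Key words:** *difference-of-convex programming, proximal gradient algorithm, inertia, randomized rounding, oracle complexity*

**Mathematics Subject Classification:** *90C26, 90C25, 90C60, 65K05*

## 1 Introduction

A difference-of-convex (DC) program has the form
$$\min_{x\in\mathbb R^d}\ P(x):=g(x)+\varphi(x)-h(x),\tag{1.1}$$
where $g,\varphi,h$ are convex and $\varphi$ is smooth. The DC algorithm (DCA) [20] selects a subgradient of $h$ and solves a convex problem involving $g$.

When $h$ is nonsmooth, the outcome depends on the selection. Banert and Boţ [3] replaced it by a proximal step for the conjugate $h^*$, which gives the double-proximal gradient algorithm (DPGA). Wang, Cai, Song and Gao [23] added Gauss–Seidel inertia. They proved that bounded sequences of their method, DiPGA, converge to critical points under the Kurdyka–Łojasiewicz property, and they observed a numerical speed-up. Their work raises two questions. Can a second proximal step, with any amount of inertia, improve the order of complexity? And how should the subgradient of $h$ be selected?

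We address these questions when $P$ is convex, the setting in which acceleration is usually established. If $h$ is differentiable, DCA is a Bregman proximal point method [9] and has the rate $O(1/N)$ [5]. For the closely related Bregman gradient methods this rate is optimal [8]. Kiwiel's theory [13] allows nonsmooth Bregman functions, but here it would require splitting a given element of $\partial g+\nabla\varphi$ into elements of $\partial P$ and $\partial h$. Proximal steps do not supply this splitting, and DCA, DPGA and DiPGA can all stop at nonoptimal points.

Active-set and perturbation methods [19, 10, 11] exclude such limit points asymptotically. For two nonsmooth Lipschitz components, however, the best bound we know without polynomial dependence on $d$ is the $O(\varepsilon^{-2})$ of the subgradient method.

Our contributions are as follows. Let $g,h$ be $M$-Lipschitz, let $\varphi=0$, and let $P$ be convex with a minimizer within distance $R$ of the starting point. Put $Q=MR/\varepsilon$. A *twin step* is a strongly convex subproblem containing two copies of $g$ or $h$. For large $Q$ and $d\ge Q^5$, we obtain these bounds for reaching expected accuracy $\varepsilon$.

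| Methods (first-order information is also allowed) | Lower bound | Upper bound |
|---|---|---|
| Deterministic, with proximal or twin steps | $\Omega(Q^2)$ | $O(Q^2)$ (classical) |
| Randomized, with twin steps | $\Omega(Q)$ | $O(Q\log d)$ |
| Randomized, with ordinary proximal steps | $\Omega(Q)$ | $O(Q^{3/2}\log^3 d)$ |

Thus no deterministic inertial double-proximal scheme improves on the subgradient method in the worst case. Randomization lowers the exponent of $1/\varepsilon$, and with twin steps it halves the exponent. We do not determine the optimal exponent in the last row.

The selection rule is the following. Given $p\in\partial g(x)$, we produce a random point $\hat x$ near $x$ such that $\nabla g(\hat x)$ has mean close to $p$, and we select $\nabla h(\hat x)$. The variance of this selection does not enter the convergence bound. The point $\hat x$ is found in logarithmically many twin steps, each of which reduces the expected dimension of an approximate subdifferential by a constant factor.

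Several ingredients come from earlier work. Martingales on faces and projections of Gaussian vectors are used in discrepancy theory [14, 21], and the rounding problem is related to the approximate Carathéodory problem [16]. Gaussian integration by parts is used to count dimensions of faces in [15]. Lemma 4.2 is a quantitative relative of the estimates for singular sets in [1]. We also use error feedback, as in [22]. The lower bounds adapt the hard functions and hiding arguments of [17, 24]. Gaps between deterministic and randomized complexity are known in other settings, such as finite sums [24] and nonsmooth nonconvex stationarity [12].

Section 2 collects preliminaries and Section 3 specifies the model. Section 4 presents and analyzes the algorithm. Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Preliminaries

Norms are Euclidean unless indicated, and $\operatorname{prox}_f(x)$ is the minimizer of $f+\frac12\|\cdot-x\|^2$. Let $f:\mathbb R^m\to\mathbb R$ be convex and $\ell$-Lipschitz. For $s\ge0$, set
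$$\partial_sf(x):=\{v: f(w)\ge f(x)+\langle v,w-x\rangle-s\ \text{ for all }w\}.$$
This is a nonempty compact convex subset of the ball of radius $\ell$, and $\partial_0f=\partial f$. The definition gives
$$\partial_sf(x')\subseteq\partial_{s+2\ell\|x'-x\|}f(x),\tag{2.1}$$
$$p\in\partial f(x),\quad v\in\partial_{ts}f(x),\quad t\ge1\quad\Longrightarrow\quad p+\frac{v-p}{t}\in\partial_sf(x).\tag{2.2}$$

**Definition 2.1.** For a nonempty compact convex set $A$ and $a>0$, let $\dim_aA$ be the largest dimension of a Euclidean ball of radius $a$ contained in $A$.

The function $x\mapsto\dim_a\partial_sf(x)$ is upper semicontinuous, hence measurable.

**Lemma 2.2.** *For a nonempty compact convex $A\subset\mathbb R^d$, there is a subspace $E$ with $\dim E\le\dim_aA$ and $\operatorname{dist}(v-p,E)\le2da$ for all $v,p\in A$.*

*Proof.* John's theorem [2], applied in the affine hull of $A$, gives a centered ellipsoid $\mathcal E$ and a point $c$ with $c+\mathcal E\subseteq A\subseteq c+d\mathcal E$. Let $E$ be spanned by the semi-axes of length at least $a$. □

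We use the following standard facts about Moreau envelopes and Gaussian integration by parts.

**Lemma 2.3.** *Let $F:\mathbb R^m\to\mathbb R$ be convex and minimized at $0$, and put $T=I-\operatorname{prox}_F$. Then*
$$T(\xi)\in\partial F(\operatorname{prox}_F\xi),\qquad \|\operatorname{prox}_F\xi\|\le\|\xi\|,\qquad \|T(\xi)\|^2\le\langle\xi,T(\xi)\rangle.$$
*Almost everywhere, the Jacobian $T'$ exists and is symmetric with eigenvalues in $[0,1]$. For a standard Gaussian vector $\xi$ and an orthogonal projection $\Pi$,*
$$\mathbb E\langle\Pi\xi,T(\xi)\rangle=\mathbb E\operatorname{tr}(\Pi T'(\xi)).$$

The last preliminary is the proximal form of Nesterov's method [18].

**Lemma 2.4** ([4, Theorem 10.42])**.** *Let $\Gamma=f+q$, where $f$ is proper, closed and convex, and $q$ is $\mu$-strongly convex with an $\ell$-Lipschitz gradient. Let $U^*$ minimize $\Gamma$, and put $\kappa=\sqrt{\ell/\mu}$. Starting from $Y_0=U_0$, the iteration*
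$$U_{i+1}=\operatorname{prox}_{f/\ell}\bigl(Y_i-\nabla q(Y_i)/\ell\bigr),\qquad Y_{i+1}=U_{i+1}+\frac{\kappa-1}{\kappa+1}(U_{i+1}-U_i)$$
*satisfies*
$$\Gamma(U_i)-\Gamma(U^*)\le(1-1/\kappa)^i\Bigl(\Gamma(U_0)-\Gamma(U^*)+\frac\mu2\|U_0-U^*\|^2\Bigr).$$

## 3 Problem Statement

We consider (1.1) under the following assumption.

**Assumption 3.1.** The functions $g,h:\mathbb R^d\to\mathbb R$ are convex and $M$-Lipschitz, with $M>0$. The function $\varphi$ is convex and has an $L$-Lipschitz gradient.

A term $h(Kx)$, as in [3, 23], is covered by taking $h\circ K$ in place of $h$. Convexity of $P$ will be stated where it is needed.

**Definition 3.2.** A *query* consists of a choice of $f_1,f_2\in\{g,h\}$ and of a proper closed strongly convex function $q$ on $\mathbb R^{2d}$. The oracle returns the minimizer $(x^1,x^2)$ of
$$f_1(x^1)+f_2(x^2)+q(x^1,x^2).\tag{3.1}$$
At both points it also returns the values and one subgradient each of $g$, $h$ and, when $P$ is convex, $P$. The subgradient selections are part of the instance. We call (3.1) a *twin step*.

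A method chooses its queries and its output from the previous answers and, if it is randomized, from its random seed. Arithmetic is exact.

Taking $q$ to be the indicator of a point gives a first-order query. A separable quadratic $q$ gives proximal steps for $g$ and $h$ with any step sizes, and Moreau's identity then gives those for $h^*$. So, for $\varphi=0$ and $K=I$, the model contains proximal DCA, DPGA and DiPGA with arbitrary adaptive parameters and line searches.

The next example shows why selecting a gradient of $h$ at a uniformly random nearby point does not suffice.

**Example 3.3.** For $(z,t)\in\mathbb R^{d-1}\times\mathbb R$, let
$$P(z,t)=\|z\|+|t-1|,\qquad h(z,t)=\max\{\|z\|,2t\},\qquad g=P+h.$$
The origin does not minimize the convex function $P$. Every $y=(a,0)$ with $\|a\|\le1$ belongs to $\partial h(0)$. It also belongs to $\partial g(0)$, because $(a,-1)\in\partial P(0)$ and $(0,1)\in\partial h(0)$. Hence a proximal DC step from the origin with this $y$ does not move, and $(0,y)$ is a fixed point of DPGA and DiPGA.

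At a uniform random point of a ball centered at the origin, $\nabla h$ has this form unless $2t\ge\|z\|$. That event has probability at most $e^{-d/10}$, by the spherical cap estimate [2].

## 4 The Algorithm and its Convergence Analysis

We first state the rounding procedure.

**Algorithm 1: $\operatorname{Round}(f,x,p,\eta,\delta)$.**

*Input.* A convex $1$-Lipschitz $f:\mathbb R^d\to\mathbb R$, a pair with $p\in\partial f(x)$, and numbers $\eta\in(0,1]$ and $\delta>0$.

*Step 1.* Put $D_j=(5/6)^jd$, and let $J$ be the least integer with $D_J\le\eta/4$. Set
$$\kappa=\frac{7J}{\sqrt\eta},\qquad \Lambda=1000\kappa^2d,\qquad \tau=\Lambda^{-100},\qquad \lambda_j=\frac{\delta\tau^j}{\Lambda^2},\qquad \sigma_j=\frac8{\sqrt{D_j}}.$$
Define the symmetric operator $S_j$ on $\mathbb R^{2d}$ by
$$S_j(a,-a)=\sigma_j(a,-a),\qquad S_j(a,a)=\frac{\sigma_j}{\kappa}(a,a).$$
Start from $(u_0,v_0)=(x,p)$.

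*Step 2.* For $j=0,\dots,J-1$, draw a fresh standard Gaussian vector $\xi_j\in\mathbb R^{2d}$. For $U=(u^+,u^-)$, put
$$q_j(U)=\frac1{2\lambda_j}\|S_j(U-(u_j,u_j))\|^2-\langle(v_j,v_j)+S_j\xi_j,U\rangle.$$
Let $U^*$ minimize $f(u^+)+f(u^-)+q_j(U)$, and let $V^*=-\nabla q_j(U^*)$. Compute $U=(u^+,u^-)$ and $V=(v^+,v^-)$ with
$$v^\pm\in\partial f(u^\pm),\qquad \|U-U^*\|\le\tau\lambda_j,\qquad \|V-V^*\|\le\tau.\tag{4.1}$$
Put $b_j=v_j-(v^++v^-)/2$. By a fair coin toss, let $(u_{j+1},v_{j+1})$ be $(u^+,v^+)$ or $(u^-,v^-)$.

*Step 3.* Draw $\hat x$ uniformly from the ball of radius $\lambda_J$ about $u_J$. Return $\hat x$ and $e=\sum_{j<J}b_j$.

One twin step gives (4.1) with $(U,V)=(U^*,V^*)$. The tolerances permit an implementation by ordinary proximal steps.

**Algorithm 2: Randomized twin-proximal gradient algorithm (RTPGA).**

*Step 1.* Choose $x_0$, $R>0$ and an integer $N\ge1$. Take $y_0\in\partial h(x_0)$ and $e_0=0$, and set
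$$\eta=\frac1N,\qquad \gamma=\frac1{2L+6M/R},\qquad \delta=\eta\gamma M,\qquad \vartheta=1-\frac\eta2.$$

*Step 2.* For $n=0,\dots,N-1$, compute
$$x_{n+1}=\operatorname{prox}_{\gamma g}\bigl(x_n+\gamma(y_n+e_n-\nabla\varphi(x_n))\bigr),$$
$$p_{n+1}=\frac{x_n-x_{n+1}}\gamma+y_n+e_n-\nabla\varphi(x_n)\ \in\partial g(x_{n+1}),$$
$$(\hat x_{n+1},\,e_{n+1}/M)=\operatorname{Round}(g/M,\ x_{n+1},\ p_{n+1}/M,\ \eta,\ \delta),$$
and take $y_{n+1}\in\partial h(\hat x_{n+1})$.

*Step 3.* Return $\bar x=\sum_{n<N}\vartheta^nx_{n+1}\big/\sum_{n<N}\vartheta^n$.

**Remark 4.1.** In Algorithm 1 we have $1\le J\le1+6\ln(4d/\eta)$ and $\Lambda\ge1000$. For $j<J$, the inequality $D_j>\eta/4$ gives
$$\max\{2d,\ \kappa,\ \|S_j\|,\ \|S_j^{-1}\|,\ 1/D_j\}\le\Lambda.\tag{4.2}$$
The constants are chosen for the proofs and are not intended for numerical use.

### 4.1 Some preparations

We begin by showing that approximate subdifferentials of high dimension are rare.

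**Lemma 4.2.** *Let $F:\mathbb R^m\to\mathbb R$ be convex and $\ell$-Lipschitz, and let $\xi$ be standard Gaussian. For $a,s>0$ and every integer $k\ge1$,*
$$\mathbb P\bigl(\dim_a\partial_sF(\xi)\ge k\bigr)\le\left(\frac{12m^5\ell s}{a^2}\right)^k.$$

*Proof.* We may assume $a\le\ell$ and $k\le m$. Suppose that $\partial_sF(w)$ contains a $k$-dimensional ball of radius $a$, parallel to a subspace $E$.

In a basis matrix of $E$, choose a set $I$ of $k$ rows whose minor has the largest absolute value. Let $\pi_I$ be the corresponding coordinate projection. By Cramer's rule, $E$ has a basis that $\pi_I$ maps to the standard basis and whose entries have absolute value at most $1$. Therefore $\|v\|\le m^2\|\pi_Iv\|_\infty$ on $E$.

Put $b=a/(2m^2)$. The set $\pi_I\partial_sF(w)$ contains a cube of half-side $2b$. Consequently,
$$c+[-b,b]^I\subseteq\pi_I\partial_sF(w)\tag{4.3}$$
for some $c\in b\mathbb Z^I$ with $\|c\|_\infty\le\ell$. There are at most $m^k(3\ell/b)^k$ pairs $(I,c)$.

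Fix such a pair. If $w,w'$ satisfy (4.3) and agree outside $I$, then
$$F(w')\ge F(w)+\langle c,\pi_I(w'-w)\rangle+b\|w'-w\|_1-s.$$
Interchanging $w,w'$ and adding gives $\|w'-w\|_1\le s/b$. Thus, once the coordinates outside $I$ are fixed, the points satisfying (4.3) lie in a cube of side $s/b$. By Fubini's theorem, the set of all points satisfying (4.3) has Gaussian measure at most $(s/b)^k$. Summing over $(I,c)$ proves the bound. □

A proximal map can concentrate mass on these rare points. The next lemma bounds this effect.

**Lemma 4.3.** *Let $\Lambda\ge\max\{1000,m\}$ and $\tau=\Lambda^{-100}$. Let $F:\mathbb R^m\to\mathbb R$ be convex, $3\Lambda$-Lipschitz and minimized at $0$. For standard Gaussian $\xi$ and $T=I-\operatorname{prox}_F$,*
$$\mathbb E\dim_{\Lambda^{-6}}\partial_{\Lambda^2\tau}F(\operatorname{prox}_F\xi)\le\frac43\,\mathbb E\langle\xi,T(\xi)\rangle+\Lambda^{-4}.$$

*Proof.* Define
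$$k(w)=\dim_{\Lambda^{-6}}\partial_{19\Lambda^2\tau}F(w),\qquad \Xi(\xi)=\tau\xi+(1-\tau)\operatorname{prox}_F\xi.$$
We have $\|\Xi(\xi)-\operatorname{prox}_F\xi\|=\tau\|T(\xi)\|\le3\Lambda\tau$. By (2.1), it suffices to bound $\mathbb Ek(\Xi(\xi))$.

Lemma 4.2 gives $\mathbb P(k(\xi)\ge i)\le(684\Lambda^{20}\tau)^i\le\Lambda^{-79i}$. Hence
$$\mathbb E\Lambda^{75k(\xi)}\le1+2\Lambda^{-4}.\tag{4.4}$$

The map $\Xi$ is Lipschitz and strongly monotone, so it is a bi-Lipschitz bijection. Lemma 2.3 and the inequality $1-(1-\tau)t\ge\tau^t$ for $t\in[0,1]$ give, almost everywhere,
$$\|\Xi(\xi)\|\le\|\xi\|,\qquad \det\Xi'(\xi)\ge\tau^{\operatorname{tr}T'(\xi)}.$$
Change variables by $\Xi$ in the Gaussian integral (4.4), and then apply Jensen's inequality:
$$1+2\Lambda^{-4}\ge\mathbb E\Lambda^{75k(\Xi(\xi))-100\operatorname{tr}T'(\xi)}\ge\Lambda^{75\mathbb Ek(\Xi(\xi))-100\mathbb E\operatorname{tr}T'(\xi)}.$$
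The claim follows by taking logarithms and using Lemma 2.3. □

We now return to Algorithm 1. Put
$$\theta=\Lambda^{-5},\qquad A_j=\partial_{2\Lambda\lambda_j}f(u_j),\qquad r_j=\dim_\theta A_j.$$

**Lemma 4.4.** *We have $\mathbb Er_j\le D_j$ for $0\le j\le J$, and $(\mathbb E\|b_j\|^2)^{1/2}\le7/\kappa$ for $0\le j<J$.*

*Proof.* Clearly $r_0\le d=D_0$. Assume that $\mathbb Er_j\le D_j$ for some $j<J$. Let $\mathbb E_j$ denote expectation conditional on the history before stage $j$. We omit the index $j$ from $S,\lambda,\sigma,\xi$.

Write $\mathbf f(u^+,u^-)=f(u^+)+f(u^-)$, $\mathbf u=(u_j,u_j)$ and $\mathbf v=(v_j,v_j)$, and define
$$F(w)=\frac{\mathbf f(\mathbf u+\lambda S^{-1}w)-\mathbf f(\mathbf u)}\lambda-\langle S^{-1}\mathbf v,w\rangle.$$
Then $F\ge F(0)=0$ and
$$\partial_sF(w)=S^{-1}\bigl(\partial_{\lambda s}\mathbf f(\mathbf u+\lambda S^{-1}w)-\mathbf v\bigr).\tag{4.5}$$
In particular, $F$ is $3\Lambda$-Lipschitz. Up to an additive constant,
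$$(\mathbf f+q_j)(\mathbf u+\lambda S^{-1}w)=\lambda\Bigl(F(w)+\frac12\|w-\xi\|^2\Bigr).\tag{4.6}$$
With $T=I-\operatorname{prox}_F$, it follows that
$$U^*=\mathbf u+\lambda S^{-1}\operatorname{prox}_F\xi,\qquad V^*=\mathbf v+ST(\xi),\qquad \|U^*-\mathbf u\|\le\lambda\Lambda\|\xi\|.\tag{4.7}$$

(i) *We first bound $\Theta:=\mathbb E_j\langle\xi,T(\xi)\rangle$.* Let $E$ be the subspace given by Lemma 2.2 for $A_j$ and $a=\theta$. By (2.1) and (4.7), each of the two components $v$ of $V^*$ lies in $\partial_{2\Lambda\lambda(1+\|\xi\|)}f(u_j)$. Hence (2.2) gives
$$\operatorname{dist}(v-v_j,E)\le2d\theta(1+\|\xi\|).\tag{4.8}$$
The space $\mathbb R^{2d}$ is the orthogonal sum of the $S$-invariant subspaces
$$\{(a,a):a\in E\},\qquad \{(a,-a):a\in E\},\qquad E^\perp\times E^\perp.$$
Denote the projections onto them by $\Pi_+,\Pi_-,\Pi_0$.

For the first subspace, Lemma 2.3 gives $\mathbb E_j\langle\Pi_+\xi,T(\xi)\rangle\le r_j$.

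For the second, $\Pi_-T(\xi)=\sigma^{-1}\Pi_-V^*$ and $\|V^*\|\le\sqrt2$. Therefore
$$\mathbb E_j\langle\Pi_-\xi,T(\xi)\rangle\le\frac{\sqrt{2r_j}}\sigma=\frac{\sqrt{2r_jD_j}}8\le0.09(r_j+D_j).$$

For the third, (4.8) and (4.2) give
$$\mathbb E_j\langle\Pi_0\xi,T(\xi)\rangle\le2\sqrt2\,\Lambda d\theta\,\mathbb E\bigl(\|\xi\|+\|\xi\|^2\bigr)\le12\Lambda d^2\theta\le0.02D_j.$$
Thus $\Theta\le1.09r_j+0.11D_j$, and
$$\mathbb E\Theta\le1.2D_j.\tag{4.9}$$

(ii) *Next we bound the new dimension.* Let $A^\pm=\partial_{2\Lambda\tau\lambda}f(u^\pm)$ and $r^\pm=\dim_\theta A^\pm$. The product $A^+\times A^-$ contains a ball of radius $\theta$ and dimension $r^++r^-$. By (2.1) and (4.1),
$$A^+\times A^-\subseteq\partial_{(4\Lambda+4)\tau\lambda}\mathbf f(U^*)\subseteq\partial_{\Lambda^2\tau\lambda}\mathbf f(U^*).$$
Using (4.5) and $\|S\|\le\Lambda$, we obtain
$$r^++r^-\le\dim_{\Lambda^{-6}}\partial_{\Lambda^2\tau}F(\operatorname{prox}_F\xi).$$
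The coin selects $r_{j+1}$ from $r^+$ and $r^-$ with equal probabilities. Lemma 4.3 and (4.9) now yield
$$\mathbb Er_{j+1}\le\frac23\mathbb E\Theta+\Lambda^{-4}\le0.8D_j+\Lambda^{-4}\le\frac56D_j=D_{j+1}.$$

(iii) *Finally we bound $b_j$.* Let $\bar v$ be the average of the two components of $V^*$. The projection of $V^*-\mathbf v=ST(\xi)$ onto the diagonal is $(\bar v-v_j,\bar v-v_j)$, and $S$ acts on the diagonal as multiplication by $\sigma/\kappa$. By Lemma 2.3 and (4.9),
$$\mathbb E\|\bar v-v_j\|^2\le\frac{\sigma^2}{2\kappa^2}\,\mathbb E\Theta\le\frac{38.4}{\kappa^2}.$$
By (4.1), $(\mathbb E\|b_j\|^2)^{1/2}\le6.2/\kappa+\tau\le7/\kappa$. □

**Theorem 4.5.** *Let $f:\mathbb R^d\to\mathbb R$ be convex and $1$-Lipschitz, and let $p\in\partial f(x)$. The output of Algorithm 1 has the following properties.*

(i) *The law of $\hat x$ is absolutely continuous, and*
$$\mathbb E\|\hat x-x\|\le\delta,\qquad \mathbb E\|e\|^2\le\eta,\qquad \bigl\|\mathbb E[\nabla f(\hat x)+e]-p\bigr\|\le\eta.$$

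(ii) *It can be computed with $J$ twin steps. Alternatively, it can be computed with an expected number $O(\eta^{-1/2}\log^3(2d/\eta))$ of ordinary proximal evaluations of $f$.*

*Proof.* (i) Absolute continuity follows from Step 3. By (4.1), (4.2) and (4.7),
$$\mathbb E\|u_{j+1}-u_j\|\le\lambda_j(\Lambda\sqrt{2d}+\tau)\le\delta\tau^j/2.$$
Also $\|\hat x-u_J\|\le\delta\tau^J/2$. Summation gives the first bound. The second follows from Lemma 4.4 and Minkowski's inequality, since $7J/\kappa=\sqrt\eta$.

The coin is fair, so $\mathbb E[v_{j+1}+b_j]=\mathbb Ev_j$. Hence $\mathbb E[v_J+e]=p$. Both $v_J$ and $\nabla f(\hat x)$ belong to $A_J$, by (2.1). If $r_J=0$, this convex set has diameter at most $2\theta$. Moreover, $\mathbb P(r_J\ge1)\le D_J\le\eta/4$. Therefore
$$\mathbb E\|\nabla f(\hat x)-v_J\|\le2\theta+\eta/2\le\eta,$$
which proves the third bound.

(ii) Only the second count needs proof. At stage $j$, apply Lemma 2.4 to $\mathbf f+q_j$ from $U_0=\mathbf u$, with $\ell=\sigma^2/\lambda$ and $\mu=\ell/\kappa^2$. Each iteration uses two proximal evaluations of $f$. By (4.6), the initial gap is at most $\lambda\|\xi\|^2/2$. Strong convexity and (4.2) then give
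$$\|U_i-U^*\|\le\sqrt2\,\lambda\Lambda\|\xi\|\exp\bigl(-i/(2\kappa)\bigr).$$
The vector $V_{i+1}=\ell(Y_i-U_{i+1})-\nabla q_j(Y_i)$ belongs to $\partial\mathbf f(U_{i+1})$. For $i\ge1$,
$$\|V_{i+1}-V^*\|\le\ell\bigl(\|Y_i-U^*\|+\|U_{i+1}-U^*\|\bigr)\le6\Lambda^3\|\xi\|\exp\bigl(-(i-1)/(2\kappa)\bigr).$$
So (4.1) holds after $2+\lceil2\kappa\ln(6\Lambda^{103}(1+\|\xi\|))\rceil$ iterations. The expected total over all stages is $O(J\kappa\log\Lambda)$, which is the stated bound. □

### 4.2 Convergence analysis of RTPGA

We can now prove the main upper bound.

**Theorem 4.6.** *Suppose that Assumption 3.1 holds and that $P$ is convex. For every $z$ with $\|z-x_0\|\le R$, the output of RTPGA satisfies*
$$\mathbb EP(\bar x)-P(z)\le\frac{16MR+2LR^2}{N}.$$
*The algorithm uses $O(N)$ subgradients of $h$, gradients of $\varphi$ and proximal steps for $g$, together with $O(N\log(2dN))$ twin steps. The twin steps can be replaced by an expected number $O(N^{3/2}\log^3(2dN))$ of ordinary proximal evaluations of $g$.*

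*Proof.* The counts follow from Theorem 4.5(ii). Put $\zeta_n=\hat x_n-x_n$, with $\zeta_0=0$, and $w_n=y_n+e_n$. Theorem 4.5(i) gives
$$\mathbb E\|\zeta_n\|\le\eta\gamma M,\qquad \mathbb E\|e_n\|^2\le\eta M^2,\tag{4.10}$$
also conditionally on the history before the corresponding call of Algorithm 1. By induction, every $x_n$ is square integrable. By (2.1),
$$y_n\in\partial_{2M\|\zeta_n\|}h(x_n).\tag{4.11}$$

Let $\omega=\|\cdot\|^2/(2\gamma)-\varphi$ and $B(u,v)=\omega(u)-\omega(v)-\langle\nabla\omega(v),u-v\rangle$. Since $2L\gamma\le1$,
$$\frac{\|u-v\|^2}{4\gamma}\le B(u,v)\le\frac{\|u-v\|^2}{2\gamma}.$$
Define
$$\Psi_n=B(z,x_n)+h(z)-h(x_n)-\langle w_n,z-x_n\rangle,\qquad W_n=\mathbb E\Psi_n+4\gamma M^2.$$
By (4.11) and Young's inequality,
$$\Psi_n\ge\frac{\|x_n-z\|^2}{8\gamma}-2M\|\zeta_n\|-2\gamma\|e_n\|^2.$$
Together with (4.10) and the definition of $\Psi_0$, this gives
$$W_n\ge\frac{\mathbb E\|x_n-z\|^2}{8\gamma},\qquad W_0\le\frac{R^2}{2\gamma}+2MR+4\gamma M^2.\tag{4.12}$$

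The definition of $p_{n+1}$ reads $p_{n+1}+\nabla\varphi(x_{n+1})=\nabla\omega(x_n)-\nabla\omega(x_{n+1})+w_n$. The three-point identity [5], followed by (4.11) and Young's inequality, yields
$$\begin{aligned}
&\langle p_{n+1}+\nabla\varphi(x_{n+1})-w_{n+1},\,x_{n+1}-z\rangle\\
&\quad=\Psi_n-\Psi_{n+1}-B(x_{n+1},x_n)-\bigl[h(x_{n+1})-h(x_n)-\langle w_n,x_{n+1}-x_n\rangle\bigr]\\
&\quad\le\Psi_n-\Psi_{n+1}+2M\|\zeta_n\|+\gamma\|e_n\|^2.
\end{aligned}\tag{4.13}$$

Write $x=x_{n+1}$, $\zeta=\zeta_{n+1}$ and $\hat x=x+\zeta$. Almost surely, both $g$ and $h$ are differentiable at $\hat x$. Convexity of $P$ then gives
$$P(x+\zeta)-P(z+\zeta)\le\langle\nabla g(\hat x)+\nabla\varphi(\hat x)-y_{n+1},\,x-z\rangle.$$
The left side differs from $P(x)-P(z)$ by at most $(4M+L\|x-z\|)\|\zeta\|$. Hence
$$P(x)-P(z)\le\langle\nabla g(\hat x)+e_{n+1}+\nabla\varphi(x)-w_{n+1},\,x-z\rangle+(4M+2L\|x-z\|)\|\zeta\|.$$

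The point $x$ is determined before the rounding. By Theorem 4.5(i), the conditional mean of $\nabla g(\hat x)+e_{n+1}$ is within $\eta M$ of $p_{n+1}$. Taking expectations and using (4.10) and (4.13), we find
$$\mathbb EP(x_{n+1})-P(z)\le W_n-W_{n+1}+7\eta\gamma M^2+2\eta M\,\mathbb E\|x_{n+1}-z\|.$$
Since $2Mt\le t^2/(16\gamma)+16\gamma M^2$, (4.12) gives
$$\mathbb EP(x_{n+1})-P(z)\le W_n-\vartheta W_{n+1}+23\eta\gamma M^2.$$
Multiply by $\vartheta^n$ and sum over $n<N$. We have $W_N\ge0$ and $\sum_{n<N}\vartheta^n\ge N/2$. By convexity of $P$,
$$\mathbb EP(\bar x)-P(z)\le\frac{2W_0+23\gamma M^2}{N}\le\frac{R^2/\gamma+4MR+31\gamma M^2}{N}.$$
The choice of $\gamma$ completes the proof. □

The theorem also applies to a class of nonconvex programs. Suppose that $P+\frac\rho2\|\cdot\|^2$ is convex for some $\rho>0$. We use the stationarity measure of [6],
$$G(z)=2\rho(z-z^\sharp),\qquad z^\sharp=\arg\min_x\{P(x)+\rho\|x-z\|^2\}.$$
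The vector $G(z)$ is a subgradient of $P$ at $z^\sharp$.

**Corollary 4.7.** *Suppose that Assumption 3.1 holds, that $P+\frac\rho2\|\cdot\|^2$ is convex, and that $P(z_0)-\inf P\le\Delta$ with $\Delta>0$. A random point $z$ with $\mathbb E\|G(z)\|\le\varepsilon$ can be computed by $\lceil64\rho\Delta/\varepsilon^2\rceil$ runs of RTPGA, each with*
$$N=\lceil8+4L/\rho+256M/\varepsilon\rceil.$$

*Proof.* Put $R=\varepsilon/(8\rho)$. Obtain $z_{k+1}$ by running RTPGA from $z_k$ on the $\rho$-strongly convex function $H_k=P+\rho\|\cdot-z_k\|^2$, with the quadratic included in $\varphi$. The error bound of Theorem 4.6 is then at most $\rho R^2/2$.

Let $s_k=\|z_k-z_k^\sharp\|$. There is a point $w$ with $\|w-z_k\|\le R$ and
$$H_k(w)\le P(z_k)-\frac\rho2R(s_k-R).$$
Indeed, if $s_k<R$, take $w=z_k$. Otherwise take $w$ at distance $R$ from $z_k$ on the segment to $z_k^\sharp$, and use convexity together with $H_k(z_k)-H_k(z_k^\sharp)\ge\rho s_k^2/2$. Since $P\le H_k$, it follows that
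$$\mathbb EP(z_{k+1})\le\mathbb EP(z_k)-\frac{\rho R}2\mathbb Es_k+\rho R^2.$$
Sum over $k<k_0:=\lceil\Delta/(\rho R^2)\rceil$. The average of $\mathbb Es_k$ is at most $4R$. A uniformly chosen $z\in\{z_0,\dots,z_{k_0-1}\}$ therefore satisfies $\mathbb E\|G(z)\|\le8\rho R=\varepsilon$. □

Up to logarithmic factors, this costs $O(\varepsilon^{-3})$ twin steps or $O(\varepsilon^{-7/2})$ ordinary proximal evaluations. The bound for the subgradient method is $O(\varepsilon^{-4})$ [6, 7].

## 5 Lower Bounds

Let $\mathcal F_d(M,R)$ be the class of instances satisfying Assumption 3.1 with $\varphi=0$, for which $P$ is convex and has a minimizer of norm at most $R$. Methods use the queries of Definition 3.2.

It suffices to construct $\ell$-Lipschitz instances with $R=1$. The rescaling $f\mapsto(MR/\ell)f(\cdot/R)$ takes queries to queries and multiplies the error by $MR/\ell$. In both constructions, $w_1,\dots,w_m$ are orthonormal and $x_{[i]}=\langle w_i,x\rangle$.

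### 5.1 Deterministic methods

**Theorem 5.1.** *Let $N\ge1$ and $d\ge6N+1$. For every deterministic method making $N$ queries, there is an instance in $\mathcal F_d(M,R)$ on which its output satisfies*
$$P(\bar x)-\min P\ge\frac{MR}{4\sqrt N}.$$

*Proof.* Let $m=4N$ and
$$P(x)=\max\Bigl\{-\frac1{\sqrt m},\ \max_{i\le m}x_{[i]}\Bigr\},\qquad h(x)=\frac2m\sum_{i\le m}|x_{[i]}|,\qquad g=P+h.$$
Both $g$ and $h$ are $2$-Lipschitz. The unit vector $-m^{-1/2}\sum_iw_i$ minimizes $P$, with value $-m^{-1/2}$.

For $P$, select the subgradient $w_i$ with the least active index, or $0$ if no index is active. For $h$, select $(2/m)\sum_i\operatorname{sign}(x_{[i]})w_i$, where $\operatorname{sign}0=0$. For $g$, select the sum of the two.

For $0\le j<N$, define
$$P_j(x)=\max\{0,x_{[1]},\dots,x_{[j]}\},\qquad h_j(x)=\frac2m\sum_{i\le j}|x_{[i]}|,\qquad g_j=P_j+h_j.$$
Clearly $h\ge h_j$. Since $m-j\ge m/2$,
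$$P(x)\ge\frac1{m-j}\sum_{i>j}x_{[i]}\ge-(h-h_j)(x).$$
Also $P(x)\ge x_{[i]}$ for all $i$. Hence $P+h-h_j\ge P_j$, that is, $g\ge g_j$. Moreover, $g=g_j$ and $h=h_j$ at every point orthogonal to $w_{j+1},\dots,w_m$.

We choose the vectors during the run. Answer query $j+1$ with the minimizer of (3.1) formed with $g_j,h_j$. Then choose $w_{j+1}$ orthogonal to the earlier vectors and to all points returned so far. After the last query, choose the remaining vectors in the same way and also orthogonal to $\bar x$. This is possible because $d\ge m+2N+1$.

By the inequalities and equalities above, every returned pair minimizes the true subproblem. At the points returned for query $j+1$, the values and selected subgradients depend only on $w_1,\dots,w_{j+1}$, so they can be supplied at that time. Finally, $P(\bar x)\ge\bar x_{[m]}=0$, so the error is at least $1/(2\sqrt N)$. Rescaling with $\ell=2$ proves the theorem. □

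### 5.2 Randomized methods

**Theorem 5.2.** *There is an absolute constant $C$ with the following property. Let $N\ge1$ and $d\ge CN^4\log(2N)$. For every randomized method making $N$ queries, there is an instance in $\mathcal F_d(M,R)$ on which*
$$\mathbb EP(\bar x)-\min P\ge\frac{MR}{80N}.$$

*Proof.* Put
$$m=N+3,\qquad a=m^{-1/2},\qquad t=\frac a{16m},\qquad k=\lceil2^{15}m^3\ln(8m^2)\rceil,$$
and choose $C$ so that $d\ge mk$. Let the $w_i$ be supported on disjoint blocks of $k$ coordinates, with independent uniform entries $\pm k^{-1/2}$. Define
$$P(x)=\max\Bigl\{a\max_{i\le m}(x_{[i]}-7it),\ \|x\|-2,\ -a^2\Bigr\},$$
$$h(x)=\max\Bigl\{2a\sum_{i\le m}(|x_{[i]}|-t)_+,\ 4(\|x\|-4)\Bigr\},\qquad g=P+h.$$
Both $g$ and $h$ are $5$-Lipschitz. The unit vector $-a\sum_iw_i$ minimizes $P$, with value $-a^2$. The oracle selects subgradients of least norm.

(i) *Truncations.* Let $P_j,h_j,g_j$ be obtained by keeping only the indices $i\le j$. Let $\tilde P_j,\tilde h_j,\tilde g_j$ be obtained by also replacing $w_j$ with $0$. All versions of $P$ equal $\|x\|-2$ when $\|x\|>4$. All versions of $h$ equal $4(\|x\|-4)$ when $\|x\|>8$, and equal their first term when $\|x\|\le4$.

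Let $\Delta_j$ denote either $g_j-\tilde g_j$ or $h_j-\tilde h_j$. Since $|P_j(x)-\tilde P_j(x)|\le a|x_{[j]}|$, we have
$$\begin{aligned}
\Delta_j(x)&\ge-at&&\text{for all }x,\\
\Delta_j(x)&\ge a(|x_{[j]}|-2t)&&\text{if }\|x\|\le4,\\
\Delta_j(x)&\le at&&\text{if }|x_{[j]}|\le t\text{ or }\|x\|>8.
\end{aligned}\tag{5.1}$$

(ii) *An auxiliary run.* Fix the random seed. Consider the run in which query $j$ is answered using $g_j,h_j,P_j$. Let $X_j$ be the returned pair, and let $\tilde X_j$ solve the same query for $\tilde g_j,\tilde h_j$. Then $X_j$ depends only on $w_1,\dots,w_j$, and $\tilde X_j$ depends only on $w_1,\dots,w_{j-1}$. The output $\bar x$ is independent of $w_m$.

Call a point *$i$-blind* if $\|x\|>8$ or $|x_{[i]}|<t$. By Hoeffding's inequality, a point independent of $w_i$ fails to be $i$-blind with probability at most $2\exp(-kt^2/128)\le1/(4m^2)$. Consider the following conditions, of which there are at most $2m^2$:

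- both points of each $\tilde X_j$ are $j$-blind;
- both points of each $X_j$ are $i$-blind for every $i>j$;
- the output is $m$-blind.

They all hold with probability at least $1/2$. We work on this event.

(iii) *The auxiliary run is the true run.* Add the optimality inequalities for $X_j$ and $\tilde X_j$. The function $q$ cancels. Thus the sum of the two relevant differences $\Delta_j$ at $X_j$ is at most their sum at $\tilde X_j$, which is at most $2at$ by (5.1). The first two lines of (5.1) now show that each point $x$ of $X_j$ with $\|x\|\le4$ satisfies $|x_{[j]}|\le5t$. For such a point and every $i>j$,
$$x_{[i]}-7it<-6t-7jt<x_{[j]}-7jt.$$
Together with blindness and (i), this shows that $P=P_j$ and $h=h_j$ in a neighborhood of each point of $X_j$. Hence $X_j$ is a local, and therefore global, minimizer of the true subproblem. The values and selected subgradients also agree. By induction on $j$, the two runs coincide.

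Since $\bar x$ is $m$-blind, $P(\bar x)\ge-8amt=-a^2/2$. The error, averaged over the seed and the instance, is therefore at least $a^2/4\ge1/(16N)$. Some instance has expected error at least this large. Rescaling with $\ell=5$ proves the theorem. □

**Corollary 5.3.** *Let $Q=MR/\varepsilon$ exceed a sufficiently large absolute constant, and let $d\ge Q^5$. On $\mathcal F_d(M,R)$, the deterministic query complexity of accuracy $\varepsilon$ is $\Theta(Q^2)$. The randomized query complexity of expected accuracy $\varepsilon$ is $\Omega(Q)$ and $O(Q\log d)$. With ordinary proximal and first-order queries alone, an expected number $O(Q^{3/2}\log^3d)$ suffices.*

*Proof.* The subgradient method on the $2M$-Lipschitz function $P$ gives the deterministic upper bound [17]. The other statements follow from Theorems 4.6, 5.1 and 5.2. □

## 6 Conclusions

For DC programs with Lipschitz components and a convex objective, deterministic double-proximal methods cannot improve on the order $\varepsilon^{-2}$ in high dimension, whatever inertia they use. A randomized selection of the subgradient of the concave part attains the order $\varepsilon^{-1}$ in twin steps, up to a logarithmic factor, and this exponent is optimal. Solving the twin steps by an inertial method gives the order $\varepsilon^{-3/2}$, up to logarithmic factors, with ordinary proximal evaluations.

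Two questions remain open. The optimal exponent for ordinary proximal evaluations lies between $1$ and $3/2$, and we do not know whether the logarithmic dependence on the dimension is necessary.
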